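# Sampling Limits of Signum Observers for Flocking and Target Interception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khaledyan, Liu, and de Queiroz obtain exact flocking and target interception for unicycle formations by means of a distributed signum observer. We determine the accuracy that remains when this observer runs in sample-and-hold form, with period $h$ and gain $\alpha$, against accelerations bounded by $\gamma_0<\alpha$. For every connected undirected graph and every agent, we give the exact worst asymptotic error over the solutions on which no signum argument vanishes, which are almost all solutions. The formula also holds for bounded velocities, except possibly at finitely many ratios $\gamma_0/\alpha$. If one agent is informed, its own worst error is $h(\alpha+\gamma_0)+2h\alpha C$, where $C$ is the largest number of edges in a subgraph with circular chromatic number at most $2\alpha/(\alpha-\gamma_0)$. On minimally rigid graphs with $n$ agents, one of them informed, arbitrarily gentle periodic maneuvers cause errors of order between $h\alpha n$ and $h\alpha n^2$ from almost every initialization. Boundary layers do not remove this growth: if constant accelerations are admitted, the best worst-case error they allow is $h\gamma_0$ times a random-walk hitting time, within a factor of eight. We also construct initializations from which a large formation permanently fails to enclose a stationary target.

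## I. Introduction

In distance-based formation control, agents acquire a shape by regulating the edge lengths of a rigid graph [2]. To move the shape, each agent also needs the desired velocity, which often only a few agents know. In [1], Khaledyan, Liu, and de Queiroz distribute this velocity among unicycles with a signum observer of the type studied in [3], [4]. Their gain condition does not involve the graph, and their limiting error is zero for any number of agents. Robots, however, exchange estimates at discrete instants. It is therefore natural to ask whether some accuracy guarantee independent of the team size survives sampling.

Sampled sliding modes have been studied at length. In [5], the accuracy of a sliding mode was related to powers of the sampling period. Periodic orbits of Euler-discretized single-input systems were described in [6], and explicit and implicit discretizations were compared in [7]. For networks, the closest result known to us is [8], where a sampled higher-order leader observer is shown to have errors bounded by powers of $h$. The constants there come from a homogeneity argument, which leaves their dependence on the graph undetermined.

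A second line of work is combinatorial. Without informed agents, and away from zero arguments, the sampled observer is a change of variables of the parallel chip-firing game [9]. In [10], this game on complete graphs was reduced to circle maps. It was conjectured in [11], and proved in [12], that on every graph the game locks to period two over a whole interval of chip counts. Theorem 2 below is a driven, agent-by-agent counterpart of that locking. Circular colorings were shown in [14] to govern the related scheduling process of [13]. We also borrow the two-step energy functions of threshold networks [15], [16].

In this paper, we compute the worst asymptotic error of the sampled observer exactly, as a maximum over placements of the agents on a circle (Theorem 1). The error is mostly a persistent bias, and it grows with the graph even for an agent that measures the velocity directly. On minimally rigid graphs with one informed agent, a bias of the same order can be excited from almost every initialization (Theorem 2 and Corollary 2). We then prove lower bounds for all bounded, continuous, odd, nondecreasing replacements of the signum whose range exceeds the acceleration bound, even if they are tuned to the graph (Theorem 3). Finally, we show that enclosure of a target can fail (Theorem 4). To our knowledge, these are the first exact error formula and the first such lower bounds for this family of observers.

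## II. Background Material

Let $G=(V,E)$ be a connected simple undirected graph with $n\ge2$ nodes, $a$ edges, neighbor sets $\mathcal N_i$, and Laplacian $L$. Sums over $E$ count each edge once. An *arc* is an ordered pair of adjacent nodes. The graph is *minimally rigid* in the plane if $a=2n-3$ and any $m\ge2$ nodes span at most $2m-3$ edges [17]. Attaching a new node to two existing nodes preserves this property.

Let $V_0\ne\emptyset$ be the set of informed agents and $b\in\{0,1\}^n$ its indicator. Define
$$M=L+\operatorname{diag}(b),\qquad D_i=M_{ii},\qquad \Gamma=M^{-1}.$$
The matrix $M$ is positive definite with nonpositive off-diagonal entries, so $\Gamma$ is symmetric and entrywise nonnegative. Since $M\mathbf 1=b$, we have $\Gamma b=\mathbf 1$. Set
$$H_l=\sum_i\Gamma_{li}D_i,\qquad \tau_l=\sum_i\Gamma_{li},\qquad J_l=\sum_{\{i,j\}\in E}|\Gamma_{li}-\Gamma_{lj}|.$$
If an extra node is joined to every node of $V_0$, then $H_l$ is the expected time for a simple random walk from $l$ to hit it [18]. Inequalities and limits of vectors are taken componentwise.

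**Lemma 1.** Let $V_0=\{r\}$. Then $\Gamma_{ri}=1$, $\Gamma_{li}\ge1$, and $n\le\tau_l\le n^2$ for all $l,i$. If $a\le2n$, then $J_l\le2n^{-1/4}\tau_l$.

*Proof.* The first claim is $\Gamma b=\mathbf 1$. Put $g_i=\Gamma_{li}-1$. Then $g_r=0$ and $Lg=\mathbf e_l-\mathbf e_r$, so $g$ is the potential of a unit current from $l$ to $r$. Hence $g\ge0$, $|g_i-g_j|\le1$ on every edge, and $\sum_E(g_i-g_j)^2=g_l$ [18]. This gives $1\le\Gamma_{li}\le n$.

The $m$th node after $l$ on a simple path to $r$ has potential at least $g_l-m$, so $\tau_l\ge g_l^2/2$. By Cauchy–Schwarz and $\tau_l\ge n$,
$$J_l^2\le ag_l\le2n\sqrt{2\tau_l}\le4n^{-1/2}\tau_l^2.\qquad∎$$

The *circular chromatic number* $\chi_c(G)$ is the least circumference of a circle on which the nodes can be placed with adjacent nodes at distance at least one. For $0\le\rho<1$, place the nodes on the circle $\mathbb R/2\mathbb Z$ and count the edges whose ends are at distance at least $1-\rho$. Let $C_\rho(G)$ be the largest possible count. Equivalently, it is the largest number of edges in a subgraph with $\chi_c\le2/(1-\rho)$.

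In particular, $C_0(G)$ is the maximum cut of $G$. Two-coloring a spanning tree shows that $n-1\le C_0(G)\le C_\rho(G)\le a$.

## III. System Model

Agent $i$ has position $p_i\in\mathbb R^2$ and heading error $\tilde\theta_i$. Write $p_{ij}=p_i-p_j$ and $z_{ij}=\|p_{ij}\|^2-d_{ij}^2$, where $d_{ij}$ is the desired distance. We take as our model the closed loop that [1] derives from the unicycle kinematics:
$$\dot p_i=B(\tilde\theta_i)u_i,\qquad \dot{\tilde\theta}_i=-c_i\tilde\theta_i. \tag{1}$$
Here $c_i>0$, and $B(\theta)$ is $\cos\theta$ times the rotation by $\theta$. For flocking,
$$u_i=-k_a\sum_{j\in\mathcal N_i}p_{ij}z_{ij}+\hat v_i, \tag{2}$$
where $k_a>0$ and $\hat v_i$ estimates the flocking velocity $v_0$.

Only the observer is sampled. For $kh\le t<(k+1)h$,
$$\dot{\hat v}_i(t)=-\alpha\operatorname{sgn}\Big(\sum_{j\in\mathcal N_i}(\hat v_i-\hat v_j)(kh)+b_i(\hat v_i-v_0)(kh)\Big). \tag{3}$$
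The signum acts componentwise in common axes, and $\operatorname{sgn}0=0$. The sign in front of $b_i$ is the one used in the stability proof of [1]. There is no noise or delay.

Solutions exist for all time. Indeed, $B+B^\top\succeq0$, so $W=\sum_Ez_{ij}^2$ satisfies $\dot W\le\text{const}\cdot(1+W)$ on bounded time intervals.

We call $v_0$ *admissible* if it is continuously differentiable and $\|\dot v_0\|\le\gamma_0$. As in [1], we assume $\rho:=\gamma_0/\alpha<1$. The two components of (3) decouple. For either one, put
$$x_i(k)=\frac{(\hat v_i-v_0)(kh)}{h\alpha},\qquad \delta(k)=\frac{v_0(kh)-v_0(kh+h)}{h\alpha}.$$
Then
$$x(k+1)=x(k)-\operatorname{sgn}s(k)+\delta(k)\mathbf 1,\qquad s=Mx,\qquad|\delta(k)|\le\rho. \tag{4}$$

A solution is *regular* if $s_i(k)\ne0$ for all $i$ and $k$. We always have $s_i(k)\in s_i(0)+b_i\sum_{m<k}\delta(m)+\mathbb Z$. Hence, for each input, every $x(0)$ outside a countable union of hyperplanes gives a regular solution. On a regular solution, every signum equals $\pm1$, so
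$$x_j(k)-x_i(k)\equiv x_j(0)-x_i(0)\pmod 2. \tag{5}$$
Each error component is then also monotone between samples, so its extremes occur at sampling instants.

## IV. Problem Statement

*Flocking Problem:* Determine
$$\mathcal E_l=\sup\ \limsup_{t\to\infty}\|\hat v_l(t)-v_0(t)\|_\infty,$$
where the supremum is over admissible $v_0$ and regular solutions, and bound the resulting error in $\dot p_i-v_0$ from below. Since [1] also assumes that $v_0$ is bounded, we treat that restriction as well. In all our constructions, only the first component of $v_0$ varies.

*Target Interception Problem:* Decide whether the target still approaches the convex hull of the followers when the observers of [1] are sampled.

## V. Flocking Accuracy

### A. The exact worst-case error

For $y\in\mathbb R$, let $\langle y\rangle$ be its representative modulo 2 in $(\rho-1,\rho+1]$. Let $\langle y\rangle_-$ be its representative in $[\rho-1,\rho+1)$. For a vector of phases $\psi\in(\mathbb R/2\mathbb Z)^n$, define
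$$f_i(\psi)=\sum_{j\in\mathcal N_i}\langle\psi_j-\psi_i\rangle,\qquad X^\psi=(1+\rho)\mathbf 1+\Gamma f(\psi). \tag{6}$$
An arc $(i,j)$ is *tight* if $\langle\psi_j-\psi_i\rangle=1+\rho$. We need four lemmas.

**Lemma 2.** Every solution of (4), regular or not, satisfies $\limsup_k|x_l(k)|\le(1+\rho)H_l$. For fixed $x(0)$, the solution is bounded uniformly over all inputs.

*Proof.* Fix $\epsilon>0$ and put $U=(1+\rho)H+\epsilon\tau$, so that $(MU)_i=(1+\rho)D_i+\epsilon$. Let $m(k)=\max\{0,\max_i(x_i(k)-U_i)\}$.

If $s_i(k)>0$, then $x_i(k+1)\le x_i(k)-(1-\rho)$. If $s_i(k)\le0$, then
$$x_i(k+1)\le\frac1{D_i}\sum_{j\in\mathcal N_i}x_j(k)+1+\rho\le U_i+m(k)-\frac{\epsilon}{D_i}.$$
Thus $m(k+1)\le\max\{0,\,m(k)-\min(1-\rho,\epsilon/n)\}$. So $m$ is nonincreasing and eventually zero. Apply the same argument to $-x$, and let $\epsilon\to0$. ∎

The next lemma uses the congruence (5) to round the inequalities that hold when an error is near its extreme value.

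**Lemma 3.** Let $x$ be a regular solution of (4).

(a) If $X=\limsup_kx(k)$ and $\psi=x(0)-X$, then $X\le X^\psi$.

(b) Let $\delta\equiv\rho$, $Z=2\cdot\mathbf 1+\liminf_kx(k)$, and $\chi=x(0)-Z$. Then
$$(MZ)_i\ge b_i(1+\rho)+\beta_i+\sum_{j\in\mathcal N_i}\langle\chi_j-\chi_i\rangle_-. \tag{7}$$
Here $\beta_i=0$ for $i\in V_0$. For $i\notin V_0$, $\beta_i$ is the least positive number congruent to $s_i(0)$ modulo 2.

*Proof.* (a) Fix $i$ and $0<\epsilon<(1-\rho)/2$. Choose $k$ such that $x(k)\le X+\epsilon\mathbf 1$ and $x_i(k+1)\ge X_i-\epsilon$. A positive $s_i(k)$ would lower $x_i$ by at least $1-\rho$, so $s_i(k)<0$. Also $x_i(k)\ge X_i-1-\rho-\epsilon$. Hence, for $j\in\mathcal N_i$,
$$x_j(k)-x_i(k)-(X_j-X_i)\le1+\rho+2\epsilon.$$
By (5), the left side is congruent to $\psi_j-\psi_i$. Since $\langle\psi_j-\psi_i\rangle+2>1+\rho$, the left side is at most $\langle\psi_j-\psi_i\rangle$ when $\epsilon$ is small. Substituting into $s_i=b_ix_i-\sum_{j\in\mathcal N_i}(x_j-x_i)<0$ gives
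$$(MX)_i\le b_i(1+\rho+\epsilon)+f_i(\psi).$$
Let $\epsilon\to0$ and multiply by $\Gamma\ge0$.

(b) Choose $k$ such that $x(k)\ge Z-(2+\epsilon)\mathbf 1$ and $x_i(k+1)\le Z_i-2+\epsilon$. For small $\epsilon$, this step of $x_i$ must be downward. Thus $s_i(k)>0$ and $x_i(k)\le Z_i-1-\rho+\epsilon$. By (5), in fact $s_i(k)\ge\beta_i$. Moreover,
$$x_j(k)-x_i(k)-(Z_j-Z_i)\ge\rho-1-2\epsilon.$$
The left side is congruent to $\chi_j-\chi_i$, so it is at least $\langle\chi_j-\chi_i\rangle_-$ when $\epsilon$ is small. Substitute into $s_i(k)\ge\beta_i$ and let $\epsilon\to0$. ∎

Conversely, every phase vector produces a bias. Given $\psi$ and a vector $\varepsilon$ with positive entries, define the sawtooth
$$\xi(k)=X^\psi-\Gamma\varepsilon-y(k),\qquad y_i(k)=\big(-\psi_i-(1+\rho)k\big)\bmod2\ \in[0,2). \tag{8}$$

**Lemma 4.** Let $x$ be a regular solution of (4) with $\delta\equiv\rho$.

(a) If $x(0)=\xi(0)$, then $x(k)\ge\xi(k)$ for all $k$.

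(b) Suppose that $\psi$ has no tight arc and that $x_j(0)-x_i(0)\equiv\xi_j(0)-\xi_i(0)\pmod2$ for all $i,j$. Then $\liminf_kx(k)\ge X^\psi-\Gamma\varepsilon-2\cdot\mathbf 1$.

*Proof.* (a) The increment of $\xi_i$ is $\rho+1$ if $y_i\ge1+\rho$, and $\rho-1$ otherwise. Hence $x(k)-\xi(k)\in2\mathbb Z^n$. Since $y_i-y_j\equiv\psi_j-\psi_i$,
$$(M\xi)_i=-\varepsilon_i+b_i(1+\rho-y_i)+\sum_{j\in\mathcal N_i}\big[\langle y_i-y_j\rangle-(y_i-y_j)\big].$$
If $y_i\ge1+\rho$, then $y_i-y_j>\rho-1$, so every bracket is nonpositive. Thus $(M\xi)_i<0$ whenever $\xi_i$ is about to rise.

Assume $x(k)\ge\xi(k)$. The inequality can fail at the next step only if $x_i(k)=\xi_i(k)$, $\xi_i$ rises, and $x_i$ falls. But the first two conditions give $(Mx)_i\le(M\xi)_i<0$, so $x_i$ rises.

(b) Use the notation of Lemma 3(b), and put $\eta=X^\psi-\Gamma\varepsilon-Z$. Let $i$ maximize $\eta_i$. For $j\in\mathcal N_i$, the number $\langle\psi_j-\psi_i\rangle+\eta_j-\eta_i$ is congruent to $\chi_j-\chi_i$ and is strictly less than $1+\rho$. It is therefore at most $\langle\chi_j-\chi_i\rangle_-$. By (6) and (7),
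$$(M\eta)_i\le-\varepsilon_i+\sum_{j\in\mathcal N_i}(\eta_i-\eta_j).$$
This says $b_i\eta_i\le-\varepsilon_i$. Hence the largest entry of $\eta$ is negative. ∎

The last lemma replaces constant accelerations by bounded maneuvers.

**Lemma 5.** Let $\rho'\in(0,\rho]$ be rational, and let every entry of $Mx(0)$ be irrational. There is a periodic admissible $v_0$ for which the solution is regular and has the following property. In each period of $v_0$, it traverses a whole periodic orbit of (4) with $\delta\equiv\rho'$ and a whole periodic orbit with $\delta\equiv-\rho'$.

*Proof.* Let $S$ be the set of states reachable from $x(0)$ with inputs in $\{0,\pm\rho'\}$. It lies in a translate of a lattice and is bounded by Lemma 2, so $N=|S|$ is finite. On $S$, every $s_i$ is irrational and hence nonzero.

Under a constant input, the state reaches a periodic orbit within $N$ steps and traverses it within $N$ more. Repeat the following input: $\rho'$ for $2N$ steps, $0$ for one step, $-\rho'$ for $2N$ steps, and $0$ for one step. To realize it, let $\dot v_0=\mp\alpha\rho'$ on the long stretches, and interpolate $\dot v_0$ linearly over the single steps. ∎

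We can now evaluate $\mathcal E_l$.

**Theorem 1.** For every connected graph, every nonempty $V_0$, every agent $l$, and every $\rho\in[0,1)$, the worst error over regular solutions is $\mathcal E_l=h\alpha\Phi_l$, where
$$\Phi_l=1+\rho+\max_{\psi\in(\mathbb R/2\mathbb Z)^n}\ \sum_i\Gamma_{li}\sum_{j\in\mathcal N_i}\langle\psi_j-\psi_i\rangle. \tag{9}$$
Moreover, $H_l/2\le\Phi_l\le(1+\rho)H_l$. The value of $\mathcal E_l$ is unchanged when $v_0$ is required to be bounded, provided that $\rho=0$ or that $(1+\rho)/2$ is not a fraction with denominator at most $n$.

*Proof.* The maximum exists because $\langle\cdot\rangle$ is upper semicontinuous on the circle and $\Gamma\ge0$. Lemma 3(a), applied to $x$ and $-x$, gives $\mathcal E_l\le h\alpha\Phi_l$.

For the reverse inequality, take a maximizer $\psi$, rotated so that $\psi_l=0$. Let $\delta\equiv\rho$ and $x(0)=\xi(0)$. This solution is regular for almost every $\varepsilon$. The sequence $y_l(k)$ starts at zero and is either periodic or dense, so $\liminf_ky_l(k)=0$. By Lemma 4(a),
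$$\limsup_kx_l(k)\ge\Phi_l-(\Gamma\varepsilon)_l.$$
Letting $\varepsilon\to0$ proves the formula. If $\rho=0$, the velocity used here is constant and hence bounded.

The upper bound on $\Phi_l$ now follows from Lemma 2. For the lower bound, choose $\psi\in\{0,1\}^n$ uniformly at random. Since $\langle0\rangle=0$ and $\langle\pm1\rangle=1$, the mean of $X_l^\psi$ is $1+\rho+(H_l-1)/2$.

It remains to treat bounded velocities when $\rho>0$ satisfies the stated condition. A directed cycle of $m\le n$ tight arcs would give $m(1+\rho)\in2\mathbb Z$, which is excluded. We can therefore number the nodes so that $\pi_j<\pi_i$ on every tight arc $(i,j)$.

Replace $\psi$ by $\psi+\epsilon\pi$ with $\epsilon>0$ small. On each arc, the representative changes by at most $n\epsilon$ and now lies in the open interval $(\rho-1,\rho+1)$. For rational $\rho'<\rho$ close to $\rho$, these same numbers lie in $(\rho'-1,\rho'+1)$. So, with $\rho'$ in place of $\rho$, there is no tight arc and $X_l^\psi$ is as close to $\Phi_l$ as we wish.

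Form (8) with $\rho'$, choosing $\varepsilon$ small and such that $M\xi(0)$ has irrational entries. Start at $x(0)=\xi(0)$ and apply the maneuver of Lemma 5. By (5) and Lemma 4(b), each traversed orbit with input $\rho'$ satisfies
$$x_l\ge X_l^\psi-(\Gamma\varepsilon)_l-2.$$
Let $q$ be the reduced denominator of $(1+\rho')/2$. At each step, $x_l$ advances by $1+\rho'$ modulo 2. It therefore takes at least $q$ values on the orbit, and they differ by multiples of $2/q$. Hence, in every period of $v_0$, it reaches at least $X_l^\psi-(\Gamma\varepsilon)_l-2/q$. Since $q\to\infty$ as $\rho'\uparrow\rho$, the proof is complete. ∎

**Corollary 1.** If $V_0=\{r\}$, then
$$\mathcal E_r=h(\alpha+\gamma_0)+2h\alpha\,C_\rho(G). \tag{10}$$
The last term equals $2h\alpha a$ exactly when $\rho\ge1-2/\chi_c(G)$. Computing $\Phi_r$ for $\rho=0$ is NP-hard, even on minimally rigid graphs.

*Proof.* By Lemma 1, $\Gamma_{ri}=1$. An edge whose ends are at circular distance $y\in[0,1]$ thus contributes $\langle y\rangle+\langle-y\rangle$ to (9). This equals 2 if $y\ge1-\rho$, and 0 otherwise. The first two claims follow.

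For the last claim, we reduce from the maximum cut problem on simple graphs, which is NP-hard [19]. Given a graph with $m\ge1$ edges, subdivide each edge twice. This raises the maximum cut by $2m$. List the original nodes first, so that every node has at most two earlier neighbors. Add edges, say $t$ of them, until the first two nodes are adjacent and every later node has exactly two earlier neighbors. Then attach a new node to both ends of each added edge.

The resulting graph is minimally rigid. With its new node placed optimally, each of the $t$ added triangles contributes exactly two edges to any cut. So the maximum cut has grown by exactly $2m+2t$. ∎

**Remark 1.** The first term of (10) is the error the informed agent would have alone. On a minimally rigid graph, listening to the other agents adds between $(2n-2)h\alpha$ and $(4n-6)h\alpha$. No admissible gain removes this growth, since $\alpha>\gamma_0$.

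**Remark 2.** We do not decide whether nonregular solutions can exceed (9). By Lemma 2, they can do so by at most a factor $2(1+\rho)$. At the exceptional ratios, the worst error over bounded velocities lies between $h\alpha H_l/2$, which constant velocities already give, and $h\alpha\Phi_l$.

### B. Errors from almost every initialization

Theorem 1 allows an unfavorable initial estimate. We next fix the initial estimate and vary only the maneuver.

**Theorem 2.** Let $0<\rho<1$, and let every entry of $Mx(0)$ be irrational. There is a periodic admissible $v_0$ such that every period contains two instants $k,k'$ with
$$x_l(k)-x_l(k')\ge2(\tau_l-J_l-2)\qquad\text{for all }l.$$

*Proof.* Use Lemma 5 with any rational $\rho'\in(0,\rho]$. Apply (7), with $\rho'$ in place of $\rho$, to a traversed orbit with input $\rho'$. Write $\mu_{ij}=\langle\chi_j-\chi_i\rangle_-$.

Since $\rho'>0$, we have $\mu_{ij}>-1$. The sum $\mu_{ij}+\mu_{ji}$ is an even integer, so it is nonnegative. Labeling the ends of an edge so that $\Gamma_{li}\ge\Gamma_{lj}$, we get
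$$\Gamma_{li}\mu_{ij}+\Gamma_{lj}\mu_{ji}=\Gamma_{lj}(\mu_{ij}+\mu_{ji})+(\Gamma_{li}-\Gamma_{lj})\mu_{ij}\ge-|\Gamma_{li}-\Gamma_{lj}|. \tag{11}$$
Multiplying (7) by $\Gamma$ now shows that, throughout this orbit,
$$x_l\ge\sum_{i\notin V_0}\Gamma_{li}\beta_i-J_l-1.$$

On a traversed orbit with input $-\rho'$, apply the same argument to $-x$. For $i\notin V_0$, the residue of $s_i$ modulo 2 is irrational and constant in time by (5). Hence $\beta_i$ is replaced by $2-\beta_i$, and
$$-x_l\ge\sum_{i\notin V_0}\Gamma_{li}(2-\beta_i)-J_l-1.$$
Add the two bounds and use $\sum_{i\notin V_0}\Gamma_{li}=\tau_l-1$. ∎

The bound does not shrink as $\gamma_0\to0$. In this respect, the sampled observer behaves like a gear train with backlash.

**Corollary 2.** Let $G$ be minimally rigid, $|V_0|=1$, and $0<\gamma_0<\alpha$. Put $\epsilon_n=4n^{-1/4}$ and $\bar\tau=\frac1n\sum_l\tau_l$. Then $\mathcal E_l\le(4+\epsilon_n)h\alpha\tau_l$. Conversely, for almost every initial estimation error, there is a periodic admissible $v_0$ such that
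$$\limsup_{t\to\infty}\|\hat v_l-v_0\|_\infty\ge(1-\epsilon_n)h\alpha\tau_l\qquad\text{for all }l,$$
and, for all initial positions and headings,
$$\limsup_{t\to\infty}\max_i\|\dot p_i-v_0\|\ge(1-\epsilon_n)h\alpha\bar\tau. \tag{12}$$

*Proof.* The identity in (11), applied to the representatives in (9), bounds the contribution of each edge by $2\min(\Gamma_{li},\Gamma_{lj})+2|\Gamma_{li}-\Gamma_{lj}|$. Each set $\{i:\Gamma_{li}>t\}$ spans at most twice as many edges as it has nodes. For $t<1$, it is all of $V$ and spans $2n-3$ edges. Integrating over $t\ge0$ gives $\sum_E\min(\Gamma_{li},\Gamma_{lj})\le2\tau_l-3$. Hence $\Phi_l\le4\tau_l+2J_l$, and Lemma 1 gives the upper bound.

Lemma 1 also gives $J_l+2\le\epsilon_n\tau_l$. Theorem 2 then yields the lower bound for each agent, and likewise for the average $\frac1n\sum_i\hat v_i-v_0$.

By (2), $\sum_iu_i=\sum_i\hat v_i$. If the left side of (12) is finite, then every $\dot p_i$ is eventually bounded. Since $B(\tilde\theta_i)\to I$, it follows that $u_i-\dot p_i\to0$. This proves (12). ∎

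**Remark 3.** By Lemma 1, $n\le\bar\tau\le n^2$, and both orders occur. In a fan with informed hub, every node is adjacent to the hub, so $\Gamma_{li}\le2$ and $\bar\tau\le2n$. In the strip of triangles with edges $0<|i-j|\le2$ and $V_0=\{1\}$, the test vector $w_i=i$ gives
$$\bar\tau=\frac{\mathbf 1^\top\Gamma\mathbf 1}{n}\ge\frac{(\mathbf 1^\top w)^2}{n\,w^\top Mw}\ge\frac{n^2}{20}.$$

The experiment in [1] starts all estimates at zero, which lies in the null set excluded by Theorem 2. A bias of order $n$ arises there too.

**Proposition 1.** Suppose all agents start with the same estimate, and let $\delta\in(0,\rho]$ be constant. Then, whether or not the solution is regular,
$$\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\sum_{i\in V_0}x_i(k)\ge\frac{n-|V_0|}2.$$

*Proof.* Put $\sigma(k)=\operatorname{sgn}s(k)$ and $\kappa(k)=\sigma(k)+\sigma(k-1)$. The two-step energy $Q(k)=x(k+1)^\top Mx(k)$, of the kind used in [15], is bounded by Lemma 2. It satisfies
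$$Q(k)-Q(k-1)=2\delta\sum_{i\in V_0}x_i(k)-\sum_i\kappa_i(k)s_i(k).$$
Every product $\kappa_is_i$ is nonnegative. For $i\notin V_0$, the number $s_i$ is an integer, so
$$\kappa_i(k)s_i(k)\ge\kappa_i(k)\sigma_i(k)=\tfrac12\kappa_i(k)^2+\tfrac12\big(\sigma_i(k)^2-\sigma_i(k-1)^2\big).$$
Now $\kappa_i^2\ge\kappa_i$, and boundedness of $x$ gives $\sum_{k=1}^K\kappa_i(k)=2\delta K+O(1)$. Thus $\sum_{k=1}^K\kappa_is_i\ge\delta K-O(1)$ for each $i\notin V_0$. Sum the energy identity over $k$ and divide by $2\delta K$. ∎

### C. Replacing the signum

A common remedy for chattering is a boundary layer. Let agent $i$ replace $\alpha\operatorname{sgn}(\cdot)$ in (3) by its own function $\varphi_i$, which may depend on $G$, $V_0$, $h$, and $\gamma_0>0$. We consider two assumptions.

- **A1.** Each $\varphi_i$ is continuous, odd, nondecreasing, and bounded, with $\sup\varphi_i>\gamma_0$.
- **A2.** Each ratio $\varphi_i(s)/s$ is nonincreasing for $s>0$.

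Saturations, hyperbolic tangents, and $s/(|s|+\epsilon)$ satisfy both after scaling. Let $\mathcal E_l^\varphi$ be the supremum of $\limsup_k\|(\hat v_l-v_0)(kh)\|_\infty$ over all initial estimates and all admissible $v_0$, including those with constant acceleration.

**Theorem 3.**

(a) Under A1 and A2, $\mathcal E_l^\varphi\ge h\gamma_0H_l/8$ for every $l$. Some choice satisfying A1 and A2 has $\mathcal E_l^\varphi\le h\gamma_0H_l$ for every $l$.

(b) Under A1 alone, if $|V_0|=1$, then $\mathcal E_l^\varphi\ge h\gamma_0C_0(G)\ge h\gamma_0(n-1)$ for every $l$.

*Proof.* Choose units with $h=\gamma_0=1$. The error then obeys
$$x_i(k+1)=x_i(k)-\varphi_i(s_i(k))+\delta(k),\qquad s=Mx,\qquad|\delta|\le1.$$

*Construction of orbits of period two.* Let $\Psi_i$ be the convex conjugate of $s\mapsto\int_0^s\varphi_i$. It is even, nonnegative, and lower semicontinuous, with $\Psi_i(0)=0$. Its domain is bounded and contains a neighborhood of $[-1,1]$. Also, $s\in\partial\Psi_i(y)$ if and only if $\varphi_i(s)=y$ [20, Thm. 23.5]. Define
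$$F(w,\delta)=\sum_i\big[\Psi_i(\delta+w_i)+\Psi_i(\delta-w_i)\big]-\tfrac12w^\top Mw.$$

For fixed $\delta\in[0,1]$, this function has a minimizer $w$. At a minimizer, $Mw$ is a subgradient of the convex sum. All its terms are finite near $w=0$, so their subdifferentials add [20, Thms. 23.8, 23.9]. Hence there are vectors $s^\pm$ with
$$\varphi_i(s_i^\pm)=\delta\pm w_i,\qquad s^+-s^-=Mw. \tag{13}$$
By (13), the observer with constant input $\delta$ alternates between $\Gamma s^+$ and $\Gamma s^-$. Therefore
$$\mathcal E_l^\varphi\ge(\Gamma\bar s)_l,\qquad\bar s=(s^++s^-)/2.$$
If $\delta>0$, then $\varphi_i(s_i^+)=w_i+\delta>w_i-\delta=\varphi_i(-s_i^-)$, so $\bar s_i>0$.

*Part (a).* Choose $t_i>0$ with $\varphi_i(t_i)=1$. Then $\Gamma t$ is an equilibrium for $\delta=1$, so $\mathcal E_l^\varphi\ge(\Gamma t)_l$. Take $w$ and $\bar s$ as above for $\delta=1/2$. We claim that
$$\max(t_i,\bar s_i)\ge D_i/4\qquad\text{for every }i. \tag{14}$$
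Put $\nu=|w_i|$ and $A=\sum_{j\in\mathcal N_i}w_j$. The terms of $F$ that involve $w_i$ are
$$\Psi_i(\tfrac12+\nu)+\Psi_i(\tfrac12-\nu)-\tfrac12D_i\nu^2+w_iA.$$
Changing the sign of $w_i$ cannot lower $F$, so $w_iA=-\nu|A|$.

Suppose first that $\nu<1/2$. Move $w_i$ to $\pm1/2$, choosing the sign so that the last term does not increase. Minimality and $t_i\in\partial\Psi_i(1)$ give
$$\tfrac12D_i(\tfrac14-\nu^2)\le\Psi_i(1)-\Psi_i(\tfrac12+\nu)\le t_i(\tfrac12-\nu).$$
Hence $t_i\ge D_i/4$.

Suppose now that $\nu\ge1/2$. Put $(P,Q)=(s_i^+,-s_i^-)$ if $w_i>0$, and $(P,Q)=(s_i^-,-s_i^+)$ otherwise. Then $\varphi_i(P)=\nu+\frac12$ and $\varphi_i(Q)=\nu-\frac12$. Since A1 and A2 make $\varphi_i$ positive on $(0,\infty)$, we have $P>Q\ge0$. By (13),
$$P+Q=D_i\nu+|A|,\qquad P-Q=2\bar s_i.$$
Assumption A2 gives $P(\nu-\frac12)\ge Q(\nu+\frac12)$. Thus $\nu(P-Q)\ge(P+Q)/2\ge D_i\nu/2$, and $\bar s_i\ge D_i/4$. This proves (14).

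Since $t$ and $\bar s$ are positive, (14) gives $\Gamma t+\Gamma\bar s\ge H/4$. The lower bound follows.

For the upper bound, let $\varphi_i(s)$ be $s/D_i$ clipped to $[-2,2]$. If $s_i>2D_i$, then $x_i$ decreases by at least one. Otherwise, $x_i(k+1)\le D_i^{-1}\sum_{j\in\mathcal N_i}x_j(k)+1$. The proof of Lemma 2, with $U=H+\epsilon\tau$, gives $\limsup_k|x_l(k)|\le H_l$.

*Part (b).* Put $\lambda=2C_0(G)$. Let $\zeta\in\{\pm1\}^n$ describe a maximum cut, so that $\zeta^\top M\zeta=2\lambda+1$. Let $w^1$ minimize $F(\cdot,1)$. Since each $\Psi_i$ is even,
$$F(w^1+\zeta,0)+F(w^1-\zeta,0)=2F(w^1,1)-\zeta^\top M\zeta.$$
So some $w^0$ satisfies $F(w^0,0)<F(w^1,1)-\lambda$. By convexity, $F$ is upper semicontinuous along the segment from $(w^0,0)$ to $(0,1)$. For small $\epsilon>0$, therefore,
$$F((1-\epsilon)w^0,\epsilon)-\lambda\epsilon<F(w^1,1)-\lambda.$$

Now minimize $F(w,\delta)-\lambda\delta$ jointly over $w\in\mathbb R^n$ and $\delta\in[\epsilon,1]$. The last inequality shows that a minimizer has $\delta<1$. The same subdifferential rules apply in the joint variables. The optimality condition in $w$ is (13), and the one in $\delta$ gives $\sum_i(s_i^++s_i^-)\ge\lambda$ for the same $s^\pm$. Since $\delta>0$, we have $\bar s>0$. Lemma 1 then gives
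$$(\Gamma\bar s)_l\ge\sum_i\bar s_i\ge C_0(G).\qquad∎$$

**Remark 4.** A bounded velocity can follow a constant acceleration for as long as we wish. Theorem 3 therefore also excludes any smaller ultimate bound whose settling time is uniform over bounded admissible velocities. It does not cover observers of a different structure. For example, forwarding samples along shortest paths gives agent $l$ an error of at most $h\gamma_0(\operatorname{dist}(l,V_0)+1)$.

## VI. Target Interception Accuracy

In the interception scheme of [1], agent $n$ is the leader and $V_0=\{n\}$. Let $p_T$ be the target position, $v_T=\dot p_T$, and $e_T=p_T-p_n$. With $k_T>0$, the inputs in (1) are
$$u_n=k_Te_T+v_T,\qquad u_i=-k_a\sum_{j\in\mathcal N_i}p_{ij}z_{ij}+k_T\hat e_{Ti}+\hat v_{Ti}\quad(i<n).$$
We generate $\hat v_{Ti}$ and $\hat e_{Ti}$ by two copies of (3), with gains $\alpha_1$ and $\alpha_2$ and inputs $v_T$ and $e_T$.

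**Theorem 4.** Let $n\ge3$ and let the target be at rest. Assume $p_n(0)=p_T$, $\tilde\theta_i(0)=0$, and $\hat v_{Ti}(0)=0$ for all $i$. Put $\Lambda=(2n-4)k_Th\alpha_2$. There is a set of initial estimates $\hat e_T(0)$ of positive measure for which the following hold from all initial follower positions.

(a) The edges of the leader satisfy
$$\limsup_{t\to\infty}\sum_{j\in\mathcal N_n}\|p_{jn}\|\,|z_{jn}|\ge\frac{(n-1)\Lambda}{k_a}.$$

(b) If
$$\Lambda>\frac{2k_a}{3\sqrt3}\max_{i<n}\sum_{j\in\mathcal N_i}d_{ij}^3, \tag{15}$$
then $p_T\notin\operatorname{conv}\{p_1(t),\dots,p_{n-1}(t)\}$ for all large $t$.

*Proof.* Place the target at the origin. The leader stays there, so $e_T\equiv0$ and $\hat v_{Ti}\equiv0$.

Apply Lemma 4(a), with $\rho=0$, to the first component of $\hat e_T$. Let $\psi\in\{0,1\}^n$ two-color a spanning tree. Then $f(\psi)\ge0$ and $\sum_if_i(\psi)\ge2n-2$, so $X^\psi\ge(2n-1)\mathbf 1$ by Lemma 1. For almost every small $\varepsilon$, the solution from $\xi(0)$ is regular and satisfies $x(k)\ge(2n-4)\mathbf 1$. Thus the first component of every $k_T\hat e_{Ti}$ is at least $\Lambda$ at all times. The second components may be initialized arbitrarily.

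(a) We have
$$\frac12\frac d{dt}\sum_{i<n}\|p_i\|^2=-k_a\sum_E\|p_{ij}\|^2z_{ij}+k_T\sum_{i<n}p_i^\top\hat e_{Ti}.$$
The estimates are bounded by Lemma 2. Since $G$ is connected and $p_n=0$, the quartic term dominates for large $p$. Hence the positions are bounded. The forces between followers cancel in the sum
$$\sum_{i<n}\dot p_i=-k_a\sum_{j\in\mathcal N_n}p_{jn}z_{jn}+k_T\sum_{i<n}\hat e_{Ti}.$$
The time average of the left side tends to zero. Taking first components proves (a).

(b) Let $m(t)$ be the least first coordinate of a follower. Suppose $m(t)\le0$, and let follower $i$ attain it. Every neighbor $j$, including the leader, has first coordinate at least $m(t)$. Its contribution to the first component of $\dot p_i$ is therefore at least
$$-k_a\max_{0\le\ell\le d_{ij}}\ell(d_{ij}^2-\ell^2)=-\frac{2k_a}{3\sqrt3}d_{ij}^3.$$
By (15), the first component of $\dot p_i$ is at least a fixed positive constant. Thus $m$ becomes positive in finite time and cannot return to zero. From then on, a line separates the target from all followers. ∎

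**Remark 5.** Fix $h$ and the gains. If degrees and desired edge lengths are bounded, as in a minimally rigid subgraph of a triangular lattice, then (15) holds for all large $n$. The followers may even start in the exact desired formation.

## VII. Worked Example

The experiment in [1] uses five robots with edges $12,13,14,15,23,34,45$, and only robot 1 is informed. This graph is 3-colorable, so $C_\rho=7$ for $\rho\ge1/3$. For $\rho<1/3$, each of its three triangles must lose an edge, and no edge lies in all three. The cut $\{1,3,5\},\{2,4\}$ has five edges, so $C_\rho=5$. By (10),
$$\mathcal E_1=\begin{cases}(11+\rho)h\alpha,&0\le\rho<1/3,\\(15+\rho)h\alpha,&1/3\le\rho<1.\end{cases}$$
The design values $\gamma_0=0.045$ and $\alpha=0.05$ of [1] give $15.9\,h\alpha$, compared with $1.9\,h\alpha$ for robot 1 alone. Since $(1+\rho)/2=19/20$, this value is also exact for bounded velocities.

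The bias can be checked by hand. For constant $v_0$, system (4) alternates forever between the following two states.

| $x$ | $s=Mx$ |
|---|---|
| $(10,\ 10.9,\ 11.9,\ 11.1,\ 11.5)$ | $(4.6,\ -0.1,\ 3.7,\ -0.1,\ 1.9)$ |
| $(9,\ 11.9,\ 10.9,\ 12.1,\ 10.5)$ | $(-0.4,\ 3.9,\ -0.3,\ 5.9,\ -0.1)$ |

Every estimate stays at least nine steps too high, although each one moves only one step back and forth.

## VIII. Conclusion

The size-independent accuracy of the observer in [1] does not survive sample-and-hold implementation. Over regular solutions, its worst asymptotic error is given exactly by (9) and is comparable to $h\alpha$ times a hitting time. For a single informed agent, the formula reduces to a maximum cut or a circular coloring problem. Boundary layers satisfying A1 and A2 retain the hitting-time factor under constant accelerations. For minimally rigid formations with one informed agent and fixed gain, a prescribed flocking accuracy requires a sampling rate at least linear in the number of agents, and quadratic on a strip of triangles.

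## References

[1] M. Khaledyan, T. Liu, and M. de Queiroz, "Flocking and target interception control for formations of nonholonomic kinematic agents," arXiv:1812.02051, 2018.

[2] L. Krick, M. E. Broucke, and B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *Int. J. Control*, vol. 82, 2009.

[3] Y. Cao and W. Ren, "Distributed coordinated tracking with reduced interaction via a variable structure approach," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, 2006.

[5] A. Levant, "Sliding order and sliding accuracy in sliding mode control," *Int. J. Control*, vol. 58, 1993.

[6] Z. Galias and X. Yu, "Euler's discretization of single input sliding-mode control systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[7] O. Huber, V. Acary, and B. Brogliato, "Analysis of explicit and implicit discrete-time equivalent-control based sliding mode controllers," arXiv:1310.6004, 2013.

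[8] R. Aldana-López, D. Gómez-Gutiérrez, E. Usai, and H. Haimovich, "Exact leader estimation: A new approach for distributed differentiation," arXiv:2502.09529, 2025.

[9] J. Bitar and E. Goles, "Parallel chip firing games on graphs," *Theoret. Comput. Sci.*, vol. 92, 1992.

[10] L. Levine, "Parallel chip-firing on the complete graph: Devil's staircase and Poincaré rotation number," *Ergodic Theory Dynam. Systems*, vol. 31, 2011.

[11] D. Ji, M. Li, and D. Wang, "Non-stabilizing parallel chip-firing games," arXiv:2408.10508, 2024.

[12] D. Wang and N. Lannan, "All parallel chip-firing games with $2|E|-|V|<|\sigma|<2|E|$ have period 2," arXiv:2608.04153, 2026.

[13] V. C. Barbosa and E. Gafni, "Concurrency in heavily loaded neighborhood-constrained systems," *ACM Trans. Program. Lang. Syst.*, vol. 11, 1989.

[14] H.-G. Yeh and X. Zhu, "Resource-sharing system scheduling and circular chromatic number," *Theoret. Comput. Sci.*, vol. 332, 2005.

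[15] E. Goles-Chacc, F. Fogelman-Soulié, and D. Pellegrin, "Decreasing energy functions as a tool for studying threshold networks," *Discrete Appl. Math.*, vol. 12, 1985.

[16] C. M. Marcus and R. M. Westervelt, "Dynamics of iterated-map neural networks," *Phys. Rev. A*, vol. 40, 1989.

[17] G. Laman, "On graphs and rigidity of plane skeletal structures," *J. Eng. Math.*, vol. 4, 1970.

[18] P. G. Doyle and J. L. Snell, *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

[19] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoret. Comput. Sci.*, vol. 1, 1976.

[20] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
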